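# Well-Conditioned Embeddings of High-Dimensional Manifolds Can Require $n/\epsilon^2$ Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A random projection preserves the geodesic distances of a well-conditioned $n$-manifold of moderate volume to within $1\pm\epsilon$ using about $n/\epsilon^2$ dimensions. Verma's algorithmic version of Nash's theorem needs only $O(n)$ dimensions, but it does not keep the manifold well conditioned. We show that this loss is unavoidable when the intrinsic dimension is large. For every large $n$ we construct a closed $n$-manifold, of bounded condition number and volume at most $2^{O(n)}$, with the following property. Let $n^{-1/6}\sqrt{\log n}\le\epsilon<1$ and $\kappa\ge1$. If an embedding into $\mathbb R^k$, linear or not, preserves geodesic distances to within $1\pm\epsilon$ and has an image of condition number at most $\kappa$, then $k\kappa^2=\Omega(n/\epsilon^2)$. When $\kappa$ is a sufficiently large constant, a linear map attains this bound. We also show that appending coordinates to Verma's $O(n)$-dimensional random projection cannot bring the distortion below a small constant unless the condition number is at least $n^{1/4-o(1)}$, however many coordinates are appended.

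## 1 Introduction

Dimension reduction is usually a first step, after which a learning algorithm is run on the reduced data. For data on a manifold, the guarantees of that algorithm typically depend on the condition number of the manifold, which measures how sharply it bends and how closely it approaches itself [NSW08]. A useful embedding should therefore preserve distances and also return a well-conditioned manifold.

There are two main ways to embed an $n$-manifold so that all geodesic distances are provably preserved to within $1\pm\epsilon$. Random projections need about $n/\epsilon^2$ dimensions, apart from logarithmic and volume terms [BW09, Cla08, EW15]. Verma [Ver13] removed $\epsilon$ from the dimension by following a coarse random projection with the spiral corrections of Nash [Nas54]. His Embedding I places the spirals in $2^{O(n)}$ new coordinates. His Embedding II reuses coordinates and needs only $O(n)$ of them when the volume is moderate. Both use spirals of very high frequency. This raises the question of whether a better construction could have both an $\epsilon$-free dimension and a well-conditioned image.

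The known lower bounds for dimension reduction do not address this question, because they concern Euclidean distances. Alon [Alo03] and Larsen and Nelson [LN17] showed that the factor $1/\epsilon^2$ is needed for finite point sets. Iwen, Schmidt and Tavakoli [IST21] gave lower bounds for the chordal metric of a manifold, and these stay bounded as $\epsilon\to0$. Eftekhari and Wakin [EW17] bounded the condition number of a linear image and showed that a particular nonlinear near-isometry can ruin it.

In differential geometry, it is classical that exact $C^2$ isometric embeddings of generic metrics need order $n^2$ dimensions (see [GR70]). That parameter count gives no rate in $\epsilon$. Gromov [Gro22] constructed isometric immersions of controlled curvature, also in dimension of order $n^2$. We know of no earlier bound of order $1/\epsilon^2$ for nonlinear maps that are only required to preserve geodesic distances.

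### 1.1 Our Contributions

For each large $n$ we construct one manifold $M_n$ that has bounded condition number and is bi-Lipschitz to the unit sphere with an absolute constant. Write $\kappa\ge1$ for a bound on the condition number of its image under an embedding into $\mathbb R^k$. We prove three things.

- **A trade-off for all embeddings.** If $\epsilon\ge n^{-1/6}\sqrt{\log n}$, then $k\kappa^2=\Omega(n/\epsilon^2)$. In this range, any embedding into $O(n)$ dimensions, including Embedding II, has condition number $\Omega(1/\epsilon)$.
- **Tightness at bounded condition number.** In the same range of $\epsilon$, and for any sufficiently large constant $\kappa$, the least possible dimension is $\Theta(n/\epsilon^2)$. A linear map attains it, so nonlinearity gains at most a constant factor on $M_n$.
- **A stronger bound for appended coordinates.** Suppose that an embedding keeps Verma's projection into $O(n)$ dimensions and appends further coordinates, as Embedding I does. With high probability over the projection, it has $\kappa\ge n^{1/4-o(1)}$ as soon as $\epsilon$ is below a small constant.

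These are results about high intrinsic dimension. For fixed $n$, our bounds stop growing once $\epsilon$ is small enough.

## 2 The Gauss Equation as an Obstruction

Let $B_1,\dots,B_D$ be random symmetric $n\times n$ matrices, and consider the graph of the $D$ quadratic forms $x^{\mathsf T}B_ax$, suitably scaled. Suppose that a map $F=(F^1,\dots,F^k)$ induces the same metric as this graph. The Gauss equation expresses the curvature of that metric through the Hessians of $F$. Contracting it against $B_a$ and $B_b$ gives the quantity

$$\sum_\alpha\langle B_a,\nabla^2F^\alpha\rangle\langle B_b,\nabla^2F^\alpha\rangle-\sum_\alpha\operatorname{tr}\big(B_a\nabla^2F^\alpha B_b\nabla^2F^\alpha\big).$$

View both sums as $D\times D$ matrices. The first has rank at most $k$. The second is negligible for random $B_a$ unless the Hessians are very large. For the graph itself, the first matrix is close to a multiple of the identity. So $k$ cannot be much smaller than $D$.

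### 2.1 Approximate Isometries: Intuition

Curvature involves two derivatives of the metric, so an error of size $\epsilon$ in the metric can change it completely. We must average before comparing. Averaging also has a cost, since an average of low-rank matrices can have full rank.

We use a Gaussian average with variance $s$. Relative to the main term, the metric error then contributes about $\epsilon\sqrt{D/(ns)}$, and the loss of low rank contributes about $s\kappa^2$. Both can be made small when $D\kappa^2\epsilon^2\ll n$. Taking $D\approx2k$ gives the trade-off. The main work is to prove these estimates without losing further factors of $n$.

Several ingredients have precedents. Rigidity arguments from the Gauss equation in higher codimension go back to [All39, BBG83], and mollification is combined with that equation in [CDS12]. The smallness of the second sum is related to the smallness of partial transposes of random matrices [Aub12, Mon13]. Our smoothing step uses a Gaussian, bi-Lipschitz analogue of the rigidity estimate of [FJM02].

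## 3 Preliminaries

Throughout, $n$ exceeds a sufficiently large absolute constant. The letters $c,C$ denote positive absolute constants that may change from line to line. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ for the operator norm, and $\|\cdot\|_*$ for the sum of singular values. Geodesic distance is denoted by $D_G$.

**Definition 1 (condition number and curvature)** *Let $N$ be a smooth closed submanifold of a Euclidean space. Its condition number is the least $\kappa$ such that*
$$\operatorname{dist}(p'-p,\,T_pN)\le\tfrac\kappa2\|p'-p\|^2\qquad\text{for all }p,p'\in N.$$
*Its curvature is the maximum of $\|\mathrm{II}(v,w)\|$ over unit tangent vectors $v,w$, where $\mathrm{II}$ is the second fundamental form.*

By [Fed59, Theorem 4.18], the condition number is the reciprocal of the reach, which is the quantity $1/\tau$ of [NSW08, Ver13]. The curvature is at most the condition number [NSW08, Proposition 6.1]. Our lower bounds use only the curvature.

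**Definition 2 ($(1\pm\epsilon)$-embedding)** *A $(1\pm\epsilon)$-embedding of a closed $n$-manifold $M$ into $\mathbb R^k$ is a bijection $f$ from $M$ onto a smooth closed $n$-dimensional submanifold $N\subset\mathbb R^k$ such that, for all $p,p'\in M$,*
$$(1-\epsilon)D_G(p,p')\le D_G(f(p),f(p'))\le(1+\epsilon)D_G(p,p').$$

No smoothness is required of $f$ itself.

**Gaussian analysis.** Let $x$ and $z$ be independent standard Gaussian vectors in $\mathbb R^n$. For a scalar-, vector- or matrix-valued function $\phi$, put $\|\phi\|_2^2=\mathbb E\|\phi(x)\|^2$. Let $\phi=\sum_{q\ge0}\phi_{[q]}$ be its orthogonal expansion into Hermite components of degree $q$. Differentiation lowers the degree by one, and

$$\|\nabla\phi\|_2^2=\sum_q q\|\phi_{[q]}\|_2^2,\qquad\|\nabla^2\phi\|_2^2=\sum_q q(q-1)\|\phi_{[q]}\|_2^2,\qquad x\cdot\nabla\phi-\Delta\phi=\sum_q q\phi_{[q]}.$$

The Ornstein–Uhlenbeck average is

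$$T_s\phi(x)=\mathbb E_z\,\phi\big(e^{-s}x+\sqrt{1-e^{-2s}}\,z\big)=\sum_q e^{-sq}\phi_{[q]}(x).$$

We also use the tail bound $\Pr(\|x\|>\sqrt n+r)\le e^{-r^2/2}$. It shows that the event $\|x\|>2\sqrt n$ contributes only $O(1)$ to the expectation of any quantity bounded by a fixed polynomial in $n$ and $\|x\|$.

## 4 The Construction

We first collect the properties of random quadratic forms that we need.

**Lemma 3** *There are absolute constants $C_1,C_2$ with the following property. Let $n\le D\le n^{4/3}$, and put*
$$\eta=C_1\frac{(D\log n)^{3/2}}{n^2}.$$
*Then there are symmetric $n\times n$ matrices $B_1,\dots,B_D$ such that:*

*(a) The Gram matrix $\Gamma=[\langle B_a,B_b\rangle]_{a,b}$ satisfies $\frac12I\preceq\Gamma\preceq2I$.*

*(b) For all unit vectors $v,w$, we have $\sum_a(v^{\mathsf T}B_aw)^2\le C_2D/n^2$.*

*(c) The $Dn\times Dn$ matrix $K$ whose $(a,b)$ block is $B_bB_a$ satisfies $\|K\|_{\rm op}\le\eta$.*

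*(d) For every symmetric $H$, the matrix $X(H)=[\operatorname{tr}(B_aHB_bH)]_{a,b}$ satisfies*
$$\|X(H)\|_*\le\eta\big(\|H\|^2+(\operatorname{tr}H)^2\big).$$

**One patch.** Given such a family, put

$$c_0=\frac1{18C_2},\qquad\beta^2=\frac{c_0n}{D},\qquad A(v,w)=\beta\sqrt n\,(v^{\mathsf T}B_aw)_{a\le D}.$$

By (b), $\|A(v,w)\|^2\le\|v\|^2\|w\|^2/18$.

**Combining the patches.** Let $D_j=2^jn$ for $j=1,\dots,J$, where $J$ is the largest integer with $D_J\le n^{4/3}$. Let $A_j$ be the bilinear map obtained for $D=D_j$, padded with zeros so that it takes values in $\mathbb R^{D_J}$. Fix a smooth function $\chi$ that equals $1$ on $[0,3]$ and $0$ on $[4,\infty)$. With $y_j=6e_j\in\mathbb R^n$, define

$$u(y)=\frac12\sum_{j=1}^J\chi(\|y-y_j\|)\,A_j(y-y_j,\,y-y_j).$$

The summands have disjoint supports inside the ball of radius $10$.

**Closing up.** Fix a smooth closed convex plane curve that is symmetric about the vertical axis and contains the segments $[-10,10]\times\{0\}$ and $[-10,10]\times\{1\}$. Rotating it about that axis gives a hypersurface $S\subset\mathbb R^n\times\mathbb R$. Our manifold is

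$$M_n=\{(y,\zeta,u(y)):(y,\zeta)\in S\}\subset\mathbb R^{n+1+D_J}.$$

**Lemma 4** *The manifold $M_n$ has condition number at most $C$ and is $C$-bi-Lipschitz to the unit $n$-sphere. In particular, its volume is at most $C^n$. The same holds if the $A_j$ are replaced by any symmetric bilinear maps of norm at most $1$.*

### 4.1 Main Result

**Theorem 5** *There are absolute constants $c,C>0$ such that the following holds for all sufficiently large $n$ and all $0<\epsilon<1$. Let $f$ be a $(1\pm\epsilon)$-embedding of $M_n$ into $\mathbb R^k$ whose image has curvature at most $\kappa$, where $\kappa\ge1$.*

*i. We have*
$$\kappa^2\ge c\min\Big\{\frac{n}{k\epsilon^2},\ \frac{n^2}{(k\log n)^{3/2}}\Big\}.$$
*Moreover, if $\epsilon\ge n^{-1/6}\sqrt{\log n}$, then $k\kappa^2\ge cn/\epsilon^2$.*

*ii. Suppose that $f(p)=(\Phi p,\Psi(p))$, where $\Psi$ is arbitrary and $\Phi$ is a matrix with $d\ge n$ rows whose columns all have length at least $1/2$. If $\epsilon\le c\sqrt{n/d}$, then, whatever the value of $k$,*
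$$\kappa^2\ge\frac{cn^2}{(d\log n)^{3/2}}.$$

*In the other direction:*

*iii. There is a linear $(1\pm\epsilon)$-embedding of $M_n$ into at most $Cn/\epsilon^2$ dimensions whose image has condition number at most $C$.*

**Remark 1** *By Lemma 4, Embedding II of [Ver13] maps $M_n$ into $O(n)$ dimensions. Part i shows that every $(1\pm\epsilon)$-embedding into that many dimensions has $\kappa=\Omega\big(\min\{1/\epsilon,\ n^{1/4}/\log^{3/4}n\}\big)$.*

**Remark 2** *The first stage of [Ver13] is a random orthogonal projection, scaled so that the length of each column concentrates around $2/3$. Our ambient dimension is polynomial in $n$, so this matrix meets the hypothesis of part ii with probability $1-e^{-\Omega(n)}$. With $d=O(n)$ and $\epsilon$ a small constant, Embedding I therefore has $\kappa=\Omega(n^{1/4}/\log^{3/4}n)$. So does every other way of appending coordinates to that projection.*

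## 5 Proof

For the lower bounds we work on a single patch $j$, which will be chosen later. We write $D,B_a,\beta,\Gamma,\eta$ for its data.

We rescale the patch by $\sqrt n$, so that it carries almost all of the Gaussian measure. Let $\Omega=\{x:\|x\|\le3\sqrt n\}$. For $x\in\Omega$, let $\iota(x)=(y,0,u(y))$ with $y=y_j+x/\sqrt n$. Up to a translation and zero coordinates, $\sqrt n\,\iota(x)$ equals

$$U(x)=(x,Q(x)),\qquad Q^a(x)=\tfrac\beta2x^{\mathsf T}B_ax.$$

The metric $g=\nabla U^{\mathsf T}\nabla U$ is defined on all of $\mathbb R^n$. Since $\nabla Q(x)v=A(x/\sqrt n,v)$, we have

$$I\preceq g(x)\preceq\tfrac32I,\qquad\|g(x)-g(x')\|_{\rm op}\le C\frac{\|x-x'\|}{\sqrt n}\qquad(x,x'\in\Omega).\tag{1}$$

Finally, let $\bar x$ be the point of $\Omega$ nearest to $x$, and put $F_0(x)=\sqrt n\,f(\iota(\bar x))$. This is a Lipschitz map from $\mathbb R^n$ to $\mathbb R^k$.

**Outline.** Section 5.1 replaces $F_0$ by a smooth map, and Section 5.2 writes down the Gauss equation for that map. Section 5.3 estimates the effect of averaging the equation. Sections 5.4 to 5.6 prove the three parts of the theorem. The lemmas are proved in the Appendix.

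### 5.1 Effects of Smoothing the Embedding

A curvature bound on the image does not control second derivatives of $f$ in tangential directions. Smoothing gives this control in mean square, at the cost of a constant factor in the distortion.

**Lemma 6** *Suppose that $n^{-1/2}\le\epsilon\le c$. There is a smooth map $F:\mathbb R^n\to\mathbb R^k$, whose derivatives of each positive order are bounded, such that:*

*(a) $\|\nabla F-\nabla F_0\|_2\le C\epsilon\sqrt n$.*

*(b) The metric error $h=\nabla F^{\mathsf T}\nabla F-g$ satisfies $\|h\|_2\le C\epsilon\sqrt n$.*

*(c) $\|\nabla^2F\|_2^2+\|\Delta F\|_2^2\le C\kappa^2n$.*

### 5.2 The Contracted Gauss Equation

For a symmetric matrix field $h$, define a $D\times D$ matrix field by

$$(\mathcal Rh)_{ab}=\sum_{i,j,l,m}B_a^{ij}B_b^{lm}\Big(\partial_j\partial_lh_{im}-\tfrac12\partial_i\partial_jh_{lm}-\tfrac12\partial_l\partial_mh_{ij}\Big).$$

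Apply this to $\nabla\phi\,\nabla\phi^{\mathsf T}$ for a scalar function $\phi$, writing derivatives as subscripts. Up to the symmetries $i\leftrightarrow j$ and $l\leftrightarrow m$, the expression in parentheses is

$$(\phi_{ijl}\phi_m+\phi_{ij}\phi_{lm}+\phi_{il}\phi_{jm}+\phi_i\phi_{jlm})-(\phi_{ijl}\phi_m+\phi_{il}\phi_{jm})-(\phi_i\phi_{jlm}+\phi_{il}\phi_{jm}).$$

The third derivatives cancel, leaving $\phi_{ij}\phi_{lm}-\phi_{il}\phi_{jm}$.

Let $L(x)$ be the $k\times D$ matrix with entries $L_{\alpha a}=\langle B_a,\nabla^2F^\alpha(x)\rangle$. Summing over the coordinates of $F$ and of $U$ gives

$$\mathcal R(\nabla F^{\mathsf T}\nabla F)=L^{\mathsf T}L-\sum_\alpha X(\nabla^2F^\alpha),\qquad\mathcal Rg=\beta^2\Gamma^2-\beta^2\sum_aX(B_a).$$

Subtracting, with $h$ as in Lemma 6, we obtain

$$L^{\mathsf T}L-\beta^2\Gamma^2=\mathcal Rh+\mathcal E,\qquad\mathbb E\|\mathcal E\|_*\le C\eta\kappa^2n.\tag{2}$$

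Here $\mathcal E=\sum_\alpha X(\nabla^2F^\alpha)-\beta^2\sum_aX(B_a)$. The bound on its first sum follows from Lemmas 3(d) and 6(c). For the second sum, use Lemma 3(d) together with $\sum_a\|B_a\|^2\le2D$ and $\sum_a(\operatorname{tr}B_a)^2\le2n$, both of which follow from Lemma 3(a).

### 5.3 Effects of Averaging

For a vector field $v:\mathbb R^n\to\mathbb R^n$, define $\mathcal Bv:\mathbb R^n\to\mathbb R^D$ by

$$(\mathcal Bv)_a=\sum_{i,j}B_a^{ij}\,\partial_jv_i.$$

Row $\alpha$ of $L$ is $\mathcal B\nabla F^\alpha$. On Hermite components of degree $q$, taking the gradient multiplies the norm by $\sqrt q$. The key estimate is that $\mathcal B$, although it is a first-order operator, stays bounded up to degree $1/\eta$.

**Lemma 7** *If $v=v_{[q+1]}$, then $\|\mathcal Bv\|_2^2\le(2+\eta q)\|v\|_2^2$.*

This yields both of the estimates described in Section 2.1.

**Corollary 8** *If $\eta\le s\le1$, then:*

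*(a) $\|T_s\mathcal Rh\|_2\le Cs^{-1/2}\|h\|_2$.*

*(b) $\|L\|_2^2-\|T_sL\|_2^2\le5s\|\nabla^2F\|_2^2$.*

### 5.4 Combining the Estimates: Part i

Let $\theta>0$ be a small absolute constant. Suppose, for a contradiction, that

$$k\kappa^2\epsilon^2<\theta n\qquad\text{and}\qquad\kappa^2(k\log n)^{3/2}<\theta n^2.\tag{3}$$

The second inequality implies $k\kappa^2<\theta n^2$. If $\epsilon<n^{-1/2}$, we may therefore increase $\epsilon$ to $n^{-1/2}$ without violating (3). Since $k\ge n$ and $\kappa\ge1$, we also have $\epsilon^2<\theta$. So Lemma 6 applies.

By (3), $4k\le n^{4/3}$. Hence there is a patch with $2k\le D<4k$, and for this patch $\eta\kappa^2\le8C_1\theta$. Put $s=\sqrt\theta/\kappa^2$. Then $\eta\le s\le1$ when $\theta$ is small.

Let $\bar L=T_sL$. The matrix $T_s(L^{\mathsf T}L)-\bar L^{\mathsf T}\bar L$ is a covariance, so it is positive semidefinite and its nuclear norm equals its trace. Corollary 8(b) and Lemma 6(c) give

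$$\mathbb E\big\|T_s(L^{\mathsf T}L)-\bar L^{\mathsf T}\bar L\big\|_*=\|L\|_2^2-\|\bar L\|_2^2\le Cs\kappa^2n.$$

Next apply $T_s$ to (2). Averaging does not increase $\mathbb E\|\mathcal E\|_*$, and $\|\cdot\|_*\le\sqrt D\,\|\cdot\|$ on $D\times D$ matrices. Corollary 8(a) and Lemma 6(b) therefore give

$$\mathbb E\big\|T_s(L^{\mathsf T}L)-\beta^2\Gamma^2\big\|_*\le C\epsilon\sqrt{Dn/s}+C\eta\kappa^2n.$$

Adding these two bounds and using (3),

$$\mathbb E\big\|\bar L^{\mathsf T}\bar L-\beta^2\Gamma^2\big\|_*\le C\big(\theta^{1/2}+\theta^{1/4}+\theta\big)n.\tag{4}$$

On the other hand, $\bar L(x)$ has $k$ rows, so its kernel has dimension at least $D-k\ge D/2$. Let $\Pi$ be the orthogonal projection onto this kernel. For every $x$,

$$\big\|\bar L^{\mathsf T}\bar L-\beta^2\Gamma^2\big\|_*\ge\beta^2\operatorname{tr}(\Pi\Gamma^2)\ge\frac{\beta^2D}{8}=\frac{c_0n}{8}.$$

For small $\theta$ this contradicts (4). So one of the inequalities in (3) fails, which is the first assertion.

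If the first inequality fails, then $k\kappa^2\ge\theta n/\epsilon^2$. If the second fails, then $(k\kappa^2\log n)^{3/2}\ge\theta n^2$ because $\kappa\ge1$, and so $k\kappa^2\ge\theta^{2/3}n^{4/3}/\log n$. This is at least $\theta^{2/3}n/\epsilon^2$ when $\epsilon\ge n^{-1/6}\sqrt{\log n}$. ∎

### 5.5 Appending Coordinates: Part ii

Suppose that $d\epsilon^2\le\theta n$ and $\kappa^2(d\log n)^{3/2}<\theta n^2$ for a small absolute constant $\theta$. As before, we may assume that $n^{-1/2}\le\epsilon\le\sqrt\theta$. There is a patch with $512d\le D<1024d$, and for this patch $\eta\kappa^2\le C\theta\le1$.

On $\Omega$, the first $d$ coordinates of $F_0$ agree with a polynomial map

$$F_\Phi(x)=\text{const}+\Phi_1x+\Phi_2Q(x),$$

where $\Phi_1$ and $\Phi_2$ consist of $n$ and $D$ columns of $\Phi$. The gradient $\nabla F_\Phi$ is affine in $x$ and has operator norm at most $2$ on $\Omega$. Outside $\Omega$ its operator norm is therefore at most $C\|x\|/\sqrt n$. By the tail bound and Lemma 6(a), the first $d$ rows of $\nabla F$ are within $C\epsilon\sqrt n$ of $\nabla F_\Phi$ in the norm $\|\cdot\|_2$.

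Let $L_\Phi$ consist of the first $d$ rows of $\mathbb EL$. Applying $\mathcal B$ to the rows of $\nabla F_\Phi$ gives $\beta\Phi_2\Gamma$. Lemma 7 with $q=0$ thus yields

$$\|L_\Phi-\beta\Phi_2\Gamma\|\le C\epsilon\sqrt n.$$

The hypothesis on the columns gives $\|\beta\Phi_2\Gamma\|^2\ge\beta^2D/16=c_0n/16$. Hence $\|L_\Phi\|^2\ge c_0n/32$ when $\theta$ is small.

Let $\Pi$ be the orthogonal projection onto the row space of $L_\Phi$, which has rank at most $d$. We have $\mathbb E[L^{\mathsf T}L]\succeq L_\Phi^{\mathsf T}L_\Phi$. Corollary 8(a) with $s=1$ gives $\|\mathbb E\mathcal Rh\|\le C\epsilon\sqrt n$. Taking expectations in (2) and pairing with $\Pi$, we get

$$\frac{c_0n}{32}\le\operatorname{tr}\big(\Pi\,\mathbb E[L^{\mathsf T}L]\big)\le4\beta^2d+C\epsilon\sqrt{dn}+C\eta\kappa^2n\le\frac{c_0n}{128}+C\sqrt\theta\,n.$$

This is impossible for small $\theta$. ∎

### 5.6 The Matching Linear Embedding: Part iii

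Let $\mathcal A=\{A_j(v,w):j\le J,\ \|v\|,\|w\|\le1\}$, and let $\xi$ be a standard Gaussian vector in $\mathbb R^{D_J}$. The supremum of $|\langle\xi,A_j(v,w)\rangle|$ is at most twice its maximum over $v,w$ in a $\frac14$-net of the sphere. This maximum involves at most $J\cdot81^n$ Gaussians of variance at most $1$. Therefore $\mathbb E\sup_{a\in\mathcal A}|\langle\xi,a\rangle|\le C\sqrt n$.

Let $R$ be a $d\times D_J$ matrix with independent $N(0,1/d)$ entries. The matrix deviation inequality [Vsh18, Theorem 9.1.1] states that

$$\mathbb E\sup_{a\in\mathcal A}\big|\|Ra\|-\|a\|\big|\le\frac C{\sqrt d}\,\mathbb E\sup_{a\in\mathcal A}|\langle\xi,a\rangle|.$$

For any small absolute constant $c$, we can thus take $d=O(n/\epsilon^2)$ and fix $R$ so that the supremum on the left is at most $c\epsilon$.

The linear map $(y,\zeta,u)\mapsto(y,\zeta,Ru)$ sends $M_n$ bijectively onto the manifold built from the bilinear maps $RA_j$. These have norm at most $1$, so the image has condition number at most $C$ by Lemma 4.

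On the support of the $j$th summand of $u$, with $y'=y-y_j$, we have

$$\nabla u(y)v=A_j\Big(y',\ \chi(\|y'\|)\,v+\tfrac12\,\partial_v\big[\chi(\|y'\|)\big]\,y'\Big)\in C\|v\|\,\mathcal A.$$

So $\|R\nabla u(y)v\|$ and $\|\nabla u(y)v\|$ differ by at most $\epsilon\|v\|$. The length of every tangent vector is therefore preserved to within $1\pm\epsilon$. The same then holds for lengths of curves and for geodesic distances. ∎

## 6 Conclusion

Nash's corrections remove $\epsilon$ from the target dimension. On $M_n$, for $\epsilon\ge n^{-1/6}\sqrt{\log n}$, no construction can remove it from the product of the dimension and the squared condition number. This holds even with complete knowledge of the manifold and unlimited computation, so denser sampling does not help.

Two questions remain open. First, we have shown tightness only for constant $\kappa$. We do not know whether $O(n)$ dimensions can be reached with a condition number that depends on $\epsilon$ alone. Part ii rules this out for methods that append coordinates to Verma's projection. Second, our bound on $k\kappa^2$ stops at about $n^{4/3}$ because of Lemma 3(d). It would be interesting to know whether the rate $n/\epsilon^2$ continues up to dimension of order $n^2$.

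## A Appendix

### A.1 Proof of Lemma 3

Let $\nu=n(n+1)/2$. Take the matrices $\sqrt\nu\,B_a$ to be independent standard Gaussian vectors in the $\nu$-dimensional space of symmetric matrices. For any fixed matrix $Y$,

$$\mathbb E[B_aYB_a]=\frac{Y^{\mathsf T}+(\operatorname{tr}Y)I}{2\nu},\qquad\text{and in particular}\qquad\mathbb EB_a^2=\frac In.\tag{5}$$

We show that each of the four properties holds with probability at least $0.9$. For (b), (c) and (d) it suffices, by Markov's inequality, to bound an expectation.

**Property (a).** With probability tending to one, the singular values of a $\nu\times D$ standard Gaussian matrix are $\sqrt\nu\pm C\sqrt D$ [Vsh18, Theorem 4.6.1]. Since $D=o(\nu)$, this gives (a).

**Property (b).** Define

$$\sigma(B)=\sup_{\|\xi\|=1}\Big\|\sum_a\xi_aB_a\Big\|_{\rm op}=\sup_{\|v\|=\|w\|=1}\Big(\sum_a(v^{\mathsf T}B_aw)^2\Big)^{1/2}.$$

For fixed unit vectors $\xi,v,w$, the variable $\sum_a\xi_av^{\mathsf T}B_aw$ is Gaussian with variance at most $1/\nu$. Its supremum is at most twice its maximum over $\frac16$-nets of the three spheres, which contain at most $13^{D+2n}$ triples. Hence

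$$\mathbb E\sigma(B)\le C\sqrt D/n.\tag{6}$$

**Decoupling.** Let $B'$ be an independent copy of $B$, and write $\sigma'=\sigma(B')$. For any bilinear map $\mathcal Q$ with values in a normed space, we have the standard inequality

$$\mathbb E\|\mathcal Q(B,B)-\mathbb E\mathcal Q(B,B)\|\le2\,\mathbb E\|\mathcal Q(B,B')\|.\tag{7}$$

Indeed, Jensen's inequality bounds the left side by $\mathbb E\|\mathcal Q(B,B)-\mathcal Q(B',B')\|$. This difference equals $\mathcal Q(B^+,B^-)+\mathcal Q(B^-,B^+)$, where $B^\pm=(B\pm B')/\sqrt2$ are again independent copies of $B$.

**Property (c).** Let $K(B,B')$ be the matrix whose $(a,b)$ block is $B_bB_a'$. By (5), $\mathbb EK(B,B)=I/n$.

For every $v$ we have $\sum_a\|B_a'v\|^2\le n\sigma'^2\|v\|^2$. So $\|\sum_aB_a'^2\|_{\rm op}\le n\sigma'^2$. The symmetric matrix $K(B',B')$ satisfies the same bound, because

$$\Big|\sum_{a,b}\langle B_b'v_a,B_a'v_b\rangle\Big|\le\sum_{a,b}\|B_b'v_a\|^2\le n\sigma'^2\sum_a\|v_a\|^2.$$

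So does the Gram matrix $\Gamma'$ of $B'$, because $\|\sum_a\xi_aB_a'\|^2\le n\sigma'^2\|\xi\|^2$.

Condition on $B'$. Then $\tilde K=K(B,B')$ is a centered Gaussian matrix, and (5) gives

$$\mathbb E_B[\tilde K^{\mathsf T}\tilde K]=I_D\otimes\frac1n\sum_aB_a'^2,\qquad\mathbb E_B[\tilde K\tilde K^{\mathsf T}]=\frac D{2\nu}\big(K(B',B')+\Gamma'\otimes I_n\big).$$

Both have operator norm at most $v_0=2D\sigma'^2/n$. The bound for matrix Gaussian series [Tro15, Theorem 4.1.1] then gives $\mathbb E_B\|\tilde K\|_{\rm op}\le\sqrt{2v_0\log(2Dn)}$. By (6), (7) and $D\ge n$,

$$\mathbb E\|K(B,B)\|_{\rm op}\le\frac1n+\frac{CD\sqrt{\log n}}{n^{3/2}}\le\frac{C(D\log n)^{3/2}}{n^2}.$$

**Property (d).** By (5), $\mathbb EX(H)=\frac1{2\nu}\big(\|H\|^2+(\operatorname{tr}H)^2\big)I_D$. Its nuclear norm is at most $\frac D{n^2}\big(\|H\|^2+(\operatorname{tr}H)^2\big)$, which is small enough.

To control the fluctuation, define

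$$Z(H,H')=[\operatorname{tr}(B_aHB_b'H')]_{a,b},\qquad\Theta=\sup\|Z(H,H')\|,$$

where the supremum is over symmetric $H,H'$ of unit Frobenius norm. By (7),

$$\mathbb E\sup_{\|H\|=1}\|X(H)-\mathbb EX(H)\|_*\le2\sqrt D\,\mathbb E\Theta.$$

It therefore suffices to prove that

$$\mathbb E\Theta\le CD(\log n)^{3/2}/n^2.\tag{8}$$

Call $P/\sqrt r$ an *atom of rank $r$* if $P$ is an orthogonal projection of rank $r$. Condition on $B'$, and fix atoms $H,H'$ of ranks $r,r'$. Put $r_*=\max(r,r')$ and $Y_b=HB_b'H'$. Then

$$\sum_b\|Y_b\|^2\le\sigma'^2,\qquad\sup_{\|\xi\|=1}\Big\|\sum_b\xi_bY_b\Big\|\le\frac{\sigma'}{\sqrt{r_*}}.$$

The first inequality follows by expanding in orthonormal bases of the two ranges. The second holds because $\sum_b\xi_bY_b$ has rank at most $\min(r,r')$ and operator norm at most $\sigma'/\sqrt{rr'}$.

The first inequality gives $\mathbb E_B\|Z(H,H')\|\le\sigma'\sqrt{D/\nu}$. The second shows that $\|Z(H,H')\|$ is a Lipschitz function of the standard Gaussian $\sqrt\nu B$, with constant $\sigma'/\sqrt{\nu r_*}$. By Gaussian concentration,

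$$\Pr\nolimits_B\Big(\|Z(H,H')\|>\frac{\sigma'(\sqrt D+\lambda)}{\sqrt\nu}\Big)\le e^{-r_*\lambda^2/2}.$$

An atom of rank $r$ is a Lipschitz function of an $n\times r$ matrix with orthonormal columns. So the atoms of rank $r$ contain an $n^{-2}$-net, in Frobenius norm, of size $e^{Cnr\log n}$. Let $\Theta_0$ be the maximum of $\|Z\|$ over pairs of net points of all ranks. For $\lambda\ge C\sqrt{n\log n}$, the probabilities above sum over all such pairs to at most $e^{-\lambda^2/4}$. Hence

$$\mathbb E_B\Theta_0\le C\sigma'\sqrt{D\log n}\,/n.$$

It remains to pass from atoms to general matrices. A positive semidefinite $H$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_n\ge\lambda_{n+1}=0$ is a combination of atoms with total weight

$$\sum_r(\lambda_r-\lambda_{r+1})\sqrt r\le\sum_r\frac{\lambda_r}{\sqrt r}\le\|H\|\sqrt{1+\log n}.$$

Splitting a symmetric matrix into its positive and negative parts and using bilinearity, we obtain $\Theta\le C\log n\,(\Theta_0+2n^{-2}\Theta)$. For large $n$ this gives $\Theta\le C\Theta_0\log n$. Together with (6), this proves (8). ∎

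### A.2 Proof of Lemma 4

Nearest points on $S$ are found within a plane through the axis of rotation. So the condition number of $S$ is bounded by a constant that depends only on the fixed curve. Also, $S$ bounds a convex body lying between concentric balls of radii $1/2$ and $C$. It is therefore $C$-bi-Lipschitz to the unit sphere.

The gradient and Hessian of $y\mapsto\chi(\|y\|)$ have operator norm at most $C$. Since the summands of $u$ have disjoint supports, it follows that $\|\nabla u\|_{\rm op}\le C$ and $\|\nabla^2u(v,v)\|\le C\|v\|^2$. The first bound shows that the graph of $u$ over $S$ is $C$-bi-Lipschitz to $S$.

Regard $u$ as a function on $\mathbb R^{n+1}$. For $a,b\in S$, let $v$ be the projection of $b-a$ onto $T_aS$. The vector $(v,\nabla u(a)v)$ is tangent to the graph at $(a,u(a))$, and

$$\big\|(b-a,\,u(b)-u(a))-(v,\nabla u(a)v)\big\|\le C\|b-a-v\|+C\|b-a\|^2\le C\|b-a\|^2.$$

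The two points of the graph are at distance at least $\|b-a\|$, so this verifies the inequality of Definition 1. ∎

### A.3 Proof of Lemma 6

Let $V=\nabla F_0$, which exists almost everywhere. By (1), $\|V\|_{\rm op}\le2$. On the smooth image $N$, the ratio of chordal to geodesic distance tends to one at small scales. So, almost everywhere on $\Omega$, the columns of $V$ are tangent to $N$ and

$$(1-\epsilon)^2g\preceq V^{\mathsf T}V\preceq(1+\epsilon)^2g.\tag{9}$$

Put $t=\epsilon^2/\kappa^2$ and $\rho=\sqrt{1-e^{-2t}}$, so that $\rho\le\sqrt2\,\epsilon/\kappa\le1/2$. The main task is to prove that

$$\mathbb E_z\big\|V(x_0+\rho z)-\mathbb E_zV(x_0+\rho z)\big\|^2\le C\epsilon^2n\qquad\text{whenever }\|x_0\|\le2\sqrt n.\tag{10}$$

Since $\epsilon^2n\ge1$, we can absorb additive errors of size $O(1)$ throughout.

**Step 1: projecting onto a tangent space.** Let $\mathcal Z=\{z:\|z\|\le2\sqrt n\}$. For $z\in\mathcal Z$, the point $x_0+\rho z$ lies in $\Omega$, and $p(z)=f(\iota(x_0+\rho z))$ is within geodesic distance $r=4\rho$ of $p(0)$. Note that $\kappa r\le C\epsilon$.

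Let $\pi$ be the orthogonal projection onto $T_{p(0)}N\cong\mathbb R^n$. A parallel unit vector field along a unit-speed geodesic has ambient derivative of norm at most $\kappa$. Hence every unit vector $w$ tangent to $N$ at $p(z)$ satisfies $\|w-\pi w\|\le\kappa r$. In particular,

$$\|(I-\pi)V(x_0+\rho z)\|_{\rm op}\le C\epsilon\qquad\text{for almost every }z\in\mathcal Z.\tag{11}$$

Now take distinct $z,z'\in\mathcal Z$. Join $p(z)$ to $p(z')$ by a shortest geodesic, of length $0<\ell\le2r$ and with initial direction $w$. Then $\|p(z')-p(z)-\ell w\|\le\kappa\ell^2/2$, and so

$$\|\pi(p(z')-p(z))\|\ge\ell(1-2\kappa r)>0.$$

Thus the Lipschitz map $G:\mathbb R^n\to\mathbb R^n$ given by $G(z)=\rho^{-1}\pi F_0(x_0+\rho z)$ is injective on $\mathcal Z$. Its gradient is $\pi V(x_0+\rho z)$. Put $g_0=g(x_0)$ and

$$\Lambda=g_0^{-1/2}\,\nabla G^{\mathsf T}\nabla G\,g_0^{-1/2}.$$

By (1), (9) and (11), $\|\Lambda-I\|_{\rm op}\le C\epsilon$ almost everywhere on $\mathcal Z$.

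**Step 2: fluctuation of the gradient lowers the variance.** Write $\nabla G=\bar V+W$, where $\bar V=\mathbb E\nabla G$. Take a polar decomposition $\bar V=O(\bar V^{\mathsf T}\bar V)^{1/2}$ with $O$ orthogonal, and set

$$\tilde G=g_0^{-1/2}O^{\mathsf T}(G-\mathbb EG).$$

Separating Hermite degree one from the higher degrees gives

$$\mathbb E\|\tilde G\|^2\le\|\mathbb E\nabla\tilde G\|^2+\tfrac12\mathbb E\|\nabla\tilde G-\mathbb E\nabla\tilde G\|^2.$$

Since $g_0\succeq I$, the second term is at most $\frac12\mathbb E\|W\|^2$. Since $g_0\preceq\frac32I$, the first term is

$$\operatorname{tr}(g_0^{-1}\bar V^{\mathsf T}\bar V)=\mathbb E\operatorname{tr}\Lambda-\mathbb E\operatorname{tr}(g_0^{-1}W^{\mathsf T}W)\le\mathbb E\operatorname{tr}\Lambda-\tfrac23\mathbb E\|W\|^2.$$

Therefore

$$\mathbb E\|\tilde G\|^2\le\mathbb E\operatorname{tr}\Lambda-\tfrac16\mathbb E\|W\|^2.\tag{12}$$

**Step 3: injectivity keeps the variance large.** Let $\mu=\Pr(z\in\mathcal Z)\ge1-e^{-n/2}$, and let $\mathbb E'$ denote expectation conditional on $z\in\mathcal Z$. The map $\tilde G$ is injective on $\mathcal Z$, and $|\det\nabla\tilde G|=(\det\Lambda)^{1/2}$. The set $\tilde G(\mathcal Z)$ has Gaussian measure at most one. By the change of variables formula,

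$$\mathbb E'\exp\Big(\tfrac12\big(\|z\|^2-\|\tilde G\|^2+\log\det\Lambda\big)\Big)\le\frac1\mu.$$

Jensen's inequality gives $\mathbb E'\|\tilde G\|^2\ge\mathbb E'\|z\|^2+\mathbb E'\log\det\Lambda-2\log(1/\mu)$. By the tail bound,

$$\mathbb E\|\tilde G\|^2\ge n+\mathbb E'\log\det\Lambda-O(1).$$

Combining this with (12), and using the tail bound once more,

$$\tfrac16\mathbb E\|W\|^2\le\mathbb E'\big[\operatorname{tr}\Lambda-n-\log\det\Lambda\big]+O(1)\le C\epsilon^2n.$$

The last inequality holds because $\lambda-1-\log\lambda\le C\epsilon^2$ for each eigenvalue $\lambda=1+O(\epsilon)$ of $\Lambda$. This bounds the variance of $\pi V$. By (11) and the tail bound, the mean square of $(I-\pi)V$ is also at most $C\epsilon^2n$. This proves (10).

**Step 4: smoothing.** Average (10) over $x_0=e^{-t}x$, using the tail bound when $\|x\|>2\sqrt n$. We obtain

$$\sum_q(1-e^{-2tq})\|V_{[q]}\|_2^2=\|V\|_2^2-\|T_tV\|_2^2\le C\epsilon^2n.\tag{13}$$

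Define $F=e^tT_tF_0$. Then $\nabla F=T_tV$. So $\|\nabla F\|_{\rm op}\le2$, and the derivatives of each higher order are bounded.

Part (a) follows from (13), because $(1-e^{-tq})^2\le1-e^{-2tq}$.

For (b), we have $\|\nabla F^{\mathsf T}\nabla F-V^{\mathsf T}V\|\le4\|\nabla F-V\|$ pointwise. Also $\|V^{\mathsf T}V-g\|_2\le C\epsilon\sqrt n$ by (9) and the tail bound.

For (c), the inequality $ye^{-y}\le1-e^{-y}$ and (13) give

$$\|\nabla^2F\|_2^2=\sum_q qe^{-2tq}\|V_{[q]}\|_2^2\le\frac{C\epsilon^2n}{2t}\le C\kappa^2n.$$

Finally, $\Delta F=(\nabla F)x-\sum_q qF_{[q]}$. The first term has squared norm at most $4n$. The second has squared norm $\|\nabla F\|_2^2+\|\nabla^2F\|_2^2\le C\kappa^2n$. ∎

### A.4 Proof of Lemma 7

The Gaussian adjoint of $\partial_j$ is $\delta_j=x_j-\partial_j$. The relation $\partial_j\delta_l=\delta_l\partial_j+\mathbf 1_{j=l}$ gives

$$\mathbb E[\delta_j\phi\;\delta_l\psi]=\mathbf 1_{j=l}\,\mathbb E[\phi\psi]+\mathbb E[\partial_l\phi\;\partial_j\psi].$$

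The operator $\mathcal B$ maps degree $q+1$ to degree $q$. Its adjoint sends a field $\phi=(\phi_a)_{a\le D}$ of degree $q$ to $(\mathcal B^*\phi)_i=\sum_{a,j}B_a^{ij}\delta_j\phi_a$. By the identity above,

$$\|\mathcal B^*\phi\|_2^2=\mathbb E[\phi^{\mathsf T}\Gamma\phi]+\mathbb E\sum_{a,b}\nabla\phi_a^{\mathsf T}B_bB_a\nabla\phi_b.$$

By Lemma 3(a) and (c), this is at most $2\|\phi\|_2^2+\eta\|\nabla\phi\|_2^2=(2+\eta q)\|\phi\|_2^2$. The lemma follows because an operator and its adjoint have the same norm. ∎

### A.5 Proof of Corollary 8

**(a)** The operator $\mathcal R$ annihilates Hermite degrees $0$ and $1$, and maps degree $q+2$ to degree $q$. By orthogonality we may assume that $h=h_{[q+2]}$.

The first term of $\mathcal Rh$ is obtained by applying $\mathcal B$ to each column of $h$, and then to each row of the result. By Lemma 7, its norm is at most $(2+\eta(q+1))\|h\|_2$.

The second term has entries $-\frac12(\mathcal B\nabla\phi_b)_a$, where $\phi_b=\langle B_b,h\rangle$. Lemma 3(a) gives $\sum_b\|\phi_b\|_2^2\le2\|h\|_2^2$. By Lemma 7, the squared norm of this term is at most $\frac12(2+\eta q)(q+2)\|h\|_2^2$. The third term is the transpose of the second.

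Since $\eta\le s\le1$, we have $q+1\le(1+sq)/s$. Adding the three bounds gives

$$\|T_s\mathcal Rh\|_2\le Ce^{-sq}(1+sq)\,s^{-1/2}\|h\|_2\le Cs^{-1/2}\|h\|_2.$$

**(b)** Lemma 7 gives $\|L_{[q]}\|_2^2\le(2+\eta q)(q+2)\|F_{[q+2]}\|_2^2$. Also $(1-e^{-2sq})(2+\eta q)\le4sq+\eta q\le5sq$. Therefore

$$\|L\|_2^2-\|T_sL\|_2^2=\sum_q(1-e^{-2sq})\|L_{[q]}\|_2^2\le5s\sum_q q(q+2)\|F_{[q+2]}\|_2^2\le5s\|\nabla^2F\|_2^2.\qquad∎$$
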